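\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\target}{\bbeta^*}
\newcommand{\est}{\widehat{\bbeta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\tp}{^{\top}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bounds for $\ell_1$ Penalized
Negative Binomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the main theorem of Xie and Xiao on
$\ell_1$ penalized negative binomial regression (NBR).
Subtracting the gradient at the true parameter from the gradient at the
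estimator leads to a linear inequality for the estimation error.
No third derivative, Taylor expansion or localization is needed, and the
theorem follows under a weaker hypothesis and with a smaller constant.
\end{abstract}

\begin{keyword}
negative binomial regression \sep lasso \sep $\ell_1$ estimation error
\sep restricted eigenvalue
\end{keyword}

\end{frontmatter}

\section{Introduction}

Counts often vary more than a Poisson model allows, and negative binomial
regression is the usual way to accommodate the excess \citep{Hil11}.
With many covariates, one adds the lasso penalty \citep{Tib96} to the
negative log-likelihood.
\citet[Theorem 2.1]{XX20} showed that the resulting estimator has $\ell_1$
error of order $\lambda s$, where $\lambda$ is the penalty level and $s$ is
the number of nonzero coefficients.
Their consistency results all rest on this theorem.
Its difficulty is that curvature is assumed only at the true parameter,
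while the estimator is not known in advance to be near that point.

The literature offers two ways around the difficulty.
The first, taken by Xie and Xiao, is the self-concordant analysis that
\citet{Bac10} developed for logistic regression.
It bounds the third derivative of the loss by the second, integrates this
into a global Taylor bound, and solves a transcendental inequality for the
error.
The second is localization: curvature is controlled near the true
parameter, and a convexity argument on the segment leading to the estimator
excludes large errors \citep{vdG08,HZ12,HSYYZ13}.
The closest result of this kind is Theorem 1 of \citet{ZJ22} on the
elastic net for NBR.
With the ridge weight set to zero, its bound already covers the $\ell_1$
bound of Xie and Xiao.

The goal of this note is a proof that needs neither device.
The gradient of the NBR loss is a rational function of the means, so the
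difference of two gradients can be written down exactly.
The inequality $e^x\ge1+x$ compares this difference with the Hessian at the
true parameter, however large the error is.
The optimality conditions and the completion of a square then leave a
\emph{linear} inequality for the error.

The ingredients have precedents.
Bounding the difference of gradients through the optimality conditions, and
completing the square afterwards, follows \citet{HZ12} and \citet{HSYYZ13}.
Our curvature inequality is a case of Lemma 9 of \citet{FACF20}, who derive
it from self-concordance for use in logistic bandits; here it is checked
directly.
\citet[Lemma 5]{VMLC16} use a similar rational bound, together with
localization, for a penalized estimator of Ising models.
Using such a bound to control an error in terms of itself is familiar from
problems without an $\ell_1$ penalty \citep{Nes04,JJMN21}.
The contribution here is the short proof that results from combining these
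ideas.

Section~\ref{ssec:notation} fixes notation, Section~\ref{ssec:model}
describes the estimator, and Section~\ref{ssec:results} states the theorem
and compares the proofs.
Section~\ref{sec:conclusion} concludes.
The complete proof is in \ref{app:proof}, and it uses none of the results
cited above.

\subsection{Notations}\label{ssec:notation}

We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|_q$ for the $\ell_q$ norm.
Given $\bv\in\mathbb{R}^p$ and $S\subseteq[p]$, the vector $\bv_S$ agrees
with $\bv$ on $S$ and vanishes on $S^c=[p]\setminus S$.

\section{Model and Main theorem}\label{sec:main}

We recall the setting of \citet{XX20} and then state the bounds.

\subsection{Model and penalized negative binomial regression}
\label{ssec:model}

The data are pairs $(\bx_i,y_i)$, $i\in[n]$, with
$\bx_i=(x_{i1},\dots,x_{ip})\tp$.
Given $\bx_i$, the count $y_i$ is negative binomial with known dispersion
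parameter $r>0$ and mean $\mu_i=e^{\bx_i\tp\target}$.
Up to an additive constant, the average negative log-likelihood is
\begin{equation*}
L(\bbeta)=\frac1n\sum_{i=1}^n
\Big\{(y_i+r)\ln\big(r+e^{\bx_i\tp\bbeta}\big)-y_i\bx_i\tp\bbeta\Big\}.
\end{equation*}
This function is smooth, convex and bounded below.
For $\lambda>0$, let
\begin{equation}\label{eq:est}
\est\in\operatorname*{arg\,min}_{\bbeta\in\mathbb{R}^p}
\big\{L(\bbeta)+\lambda\|\bbeta\|_1\big\}
\end{equation}
be any minimizer.
Optimality in each coordinate gives the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
|\partial_jL(\est)|\le\lambda,\qquad
\widehat\beta_j\,\partial_jL(\est)=-\lambda|\widehat\beta_j|,
\qquad j\in[p].
\end{equation}
With $w_i=r\mu_i(y_i+r)/(r+\mu_i)^2>0$, differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla L(\bbeta)=\frac1n\sum_{i=1}^n
\Big\{r-\frac{r(y_i+r)}{r+e^{\bx_i\tp\bbeta}}\Big\}\bx_i,
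\qquad
\nabla^2L(\target)=\frac1n\sum_{i=1}^nw_i\bx_i\bx_i\tp.
\end{equation}

\subsection{Theoretical results}\label{ssec:results}

Put $V=\|\nabla L(\target)\|_\infty$, fix $c>1$, and let
$\gamma=(c+1)/(c-1)$.
The conditions below keep their labels from \citet{XX20}, whose growth
condition \textbf{C3} is not a hypothesis of the theorem.

\begin{itemize}
\item[\textbf{C1}.] The support $S=\{j:\beta_j^*\ne0\}$ has size $s<n$.
\item[\textbf{C2}.] For some $R>0$, all covariates satisfy $|x_{ij}|\le R$.
\item[\textbf{C4}.] For some $\phi_0>0$, we have
$\bv\tp\nabla^2L(\target)\bv\ge\phi_0^2\|\bv_S\|_2^2$ whenever
$\|\bv_{S^c}\|_1\le\gamma\|\bv_S\|_1$.
\end{itemize}

Condition \textbf{C4} is a restricted eigenvalue condition \citep{BRT09}.
Xie and Xiao leave $\gamma$ unspecified when they state it, and give it the
value above in their proof.

\begin{thm}\label{thm:main}
Assume \textbf{C1}, \textbf{C2} and \textbf{C4}, and let $\est$ be as in
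\eqref{eq:est}.
If
\begin{equation*}
\lambda\ge cV\qquad\text{and}\qquad
\tau:=\frac{cR\lambda s}{(c-1)\phi_0^2}<1,
\end{equation*}
then, with $C=c/\{(c-1)(1-\tau)\}$,
\begin{align}
\|\est-\target\|_1&\le\frac{C\lambda s}{\phi_0^2},\label{ineq:main1}\\
|L(\est)-L(\target)|&\le\frac{C\lambda^2s}{\phi_0^2}.\label{ineq:main2}
\end{align}
\end{thm}

This contains Theorem 2.1 of \citet{XX20}.
That theorem assumes $\lambda s\le(c-1)^2\phi_0^2/\{6cR(c+1)\}$ in place of
$\tau<1$, and asserts \eqref{ineq:main1} and \eqref{ineq:main2} with the
constant $2c_1c(c+1)/(c-1)^2$ for some $c_1\in(2,3]$.
Its assumption says that $\tau\le1/(6\gamma)<1/6$, and therefore
\begin{equation*}
C<\frac{6c}{5(c-1)}<\frac{2c_1c(c+1)}{(c-1)^2}
\qquad\text{for every }c_1\in(2,3].
\end{equation*}

\begin{rem}[Comparison with localization]
Write $t=\|\est-\target\|_1$.
In the method of \citet{HSYYZ13} and \citet{ZJ22}, the curvature at
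distance $t$ is discounted by a factor $e^{-Kt}$, with $K$ a bound of the
order of $R$.
This yields a bound on $te^{-Kt}$, which all large $t$ also satisfy.
One must therefore establish the inequality along the whole segment from
$\target$ to $\est$ and select the smaller root of a transcendental
equation.
Our discount is $1/(1+Rt)$.
Since $t/(1+Rt)$ is increasing, the endpoints of the segment suffice.
No accuracy is lost.
Theorem 1 of \citet{ZJ22} requires $\tau\le1/(2e)$ and has $e^{2a_\tau}$ in
place of our $1/(1-\tau)$, where $a_\tau$ is the smaller root of
$ae^{-2a}=\tau$.
In that range, $1/(1-\tau)\le1+2\tau\le e^{2a_\tau}$.
\end{rem}

\begin{rem}[Comparison with self-concordance]
After bounding $\nabla^3L$ and quoting a Taylor bound for
self-concordant-like functions, \citet{XX20} reach $e^{-w}+w-1\le hw$, where
$w$ is a rescaled error and $h\le1/3$.
They relax this to $w^2/2-w^3/6\le hw$.
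The relaxed inequality holds for all $w\ge3$, so a further step is needed;
the bound $e^{-w}+w-1\ge w^2/(2+w)$ of \citet{VMLC16} would serve.
Our proof replaces the third derivative bound, the Taylor bound and this
last step by the subtraction \eqref{eq:difference} and the one-line
inequality \eqref{ineq:scalar}.
\end{rem}

\begin{rem}[Rates]
Theorem~\ref{thm:main} is deterministic, and it uses the distribution of the
responses only through $y_i\ge0$.
Let $c$, $R$ and $\phi_0$ be fixed, let $\lambda$ be of order
$\sqrt{(\log p)/n}$, and let $s=o(\sqrt{n/\log p})$.
Then $\tau\to0$, and on the event that \textbf{C4} and $\lambda\ge cV$ hold,
the $\ell_1$ error is $O(s\sqrt{(\log p)/n})=o(1)$.
The probability that $\lambda\ge cV$ is a separate question, treated in
Lemmas 2.2 and 2.3 of \citet{XX20}, which we neither use nor reprove.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The error bounds for $\ell_1$ penalized NBR follow from the gradients at
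two points, the inequality $e^x\ge1+x$, and the completion of a square.
Compared with the theorem of Xie and Xiao, the threshold on $\lambda s$ is
larger by the factor $6\gamma$, and on their range the constant is smaller
by a factor of more than $10\gamma/3$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Let $\bdelta=\est-\target$, $t=\|\bdelta\|_1$, $a=\|\bdelta_S\|_1$ and
$\kappa=1-1/c$.
Put $u_i=\bx_i\tp\bdelta$, so that $|u_i|\le Rt$ by \textbf{C2}.
Since $e^{\bx_i\tp\est}=\mu_ie^{u_i}$, subtracting the two gradients given
by \eqref{eq:derivatives} yields
\begin{equation}\label{eq:difference}
D:=\bdelta\tp\big\{\nabla L(\est)-\nabla L(\target)\big\}
=\frac1n\sum_{i=1}^nw_i\,u_i(e^{u_i}-1)\,
\frac{r+\mu_i}{r+\mu_ie^{u_i}}.
\end{equation}
The last fraction is at least $\min\{1,e^{-u_i}\}$.
For every real $u$ we have $u(e^u-1)\ge0$ and, because $e^{|u|}\ge1+|u|$,
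\begin{equation}\label{ineq:scalar}
u(e^u-1)\min\{1,e^{-u}\}=|u|\big(1-e^{-|u|}\big)\ge\frac{u^2}{1+|u|}.
\end{equation}
Hence
\begin{equation}\label{ineq:lower}
D\ge\frac1n\sum_{i=1}^n\frac{w_iu_i^2}{1+Rt}
=\frac{\bdelta\tp\nabla^2L(\target)\bdelta}{1+Rt}\ge0.
\end{equation}

By \eqref{eq:kkt}, the product $\delta_j\partial_jL(\est)$ is at most
$\lambda|\delta_j|$ for $j\in S$.
It equals $-\lambda|\delta_j|$ for $j\notin S$, where
$\delta_j=\widehat\beta_j$.
Together with $V\le\lambda/c$, this gives
\begin{equation}\label{ineq:upper}
D\le\lambda a-\lambda(t-a)+\lambda t/c=\lambda(2a-\kappa t).
\end{equation}

As $D\ge0$, we get $\kappa t\le2a$, that is, $t-a\le\gamma a$.
So \textbf{C4} applies to $\bdelta$.
If $s=0$, then $a=t=0$ and the theorem holds.
Otherwise put $b=\lambda s(1+Rt)/\phi_0^2>0$.
The Cauchy--Schwarz inequality, \textbf{C4}, \eqref{ineq:lower} and
\eqref{ineq:upper} give
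\begin{equation*}
a^2\le s\|\bdelta_S\|_2^2
\le\frac{s}{\phi_0^2}\,\bdelta\tp\nabla^2L(\target)\bdelta
\le b(2a-\kappa t).
\end{equation*}
Thus $\kappa tb\le2ab-a^2\le b^2$.
Dividing by $\kappa b$ leaves the linear inequality
\begin{equation*}
t\le\frac{b}{\kappa}=\frac{\lambda s}{\kappa\phi_0^2}+\tau t,
\end{equation*}
which is \eqref{ineq:main1} because $\tau<1$.

Finally, convexity gives
$\bdelta\tp\nabla L(\target)\le L(\est)-L(\target)
\le\bdelta\tp\nabla L(\est)$.
Both gradients have $\ell_\infty$ norm at most $\lambda$, so
$|L(\est)-L(\target)|\le\lambda t$, and \eqref{ineq:main2} follows.
\qed

\end{document}
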